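# Optimal investment and dividends in an insurance company at the critical discount rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer with Cramér–Lundberg surplus invests any fraction of it in a stock with expected return $r$ and volatility $\sigma$, and maximizes its expected dividends discounted at rate $c$. The claim size $U$ has finite mean and bounded density. Azcue and Muler (2010) studied the case $c>r$ and showed that the value is infinite for $c<r$. We treat the case $c=r$, where the diffusion model has no optimal strategy, and the limit $c\downarrow r$. Let $\rho=2r/\sigma^2$. If $\rho\ge1$ or $U$ has finite variance, we prove that an optimal strategy exists at $c=r$ for all premium rates, claim intensities and initial surpluses if and only if $E(U^{1+\rho})=\infty$. For every $\rho$, if $b_c$ is the level above which all surplus is paid out, then $(c-r)b_c^{1+\rho}$ has a finite limit, which we identify. Finally, let the tail of $U$ be regularly varying with index $-\alpha<-1$, the premium rate large and the safety loading bounded away from zero. If $\alpha(\alpha-1)<\rho(\alpha+1)$, an optimal strategy exists at $c=r$, and we find the asymptotics of $b_r$. Under the opposite strict inequality, none exists for large surpluses.

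*AMS subject classifications.* Primary 91G05; secondary 93E20, 49L25.

*Key words.* Cramér–Lundberg process, dividends, risky investment, limited liability, heavy tails, Hamilton–Jacobi–Bellman equation.

## 1. Introduction

Following De Finetti (1957), an insurance company can be valued by the largest expected discounted sum of dividends that it can pay before ruin. Gerber (1969) showed that in the Cramér–Lundberg model this maximum is reached by a band strategy. Azcue and Muler (2010) allowed the company to hold any fraction of its surplus in a Black–Scholes stock with expected return $r$ and volatility $\sigma$. For a discount rate $c>r$ they obtained a band structure in which everything above a level $b_c\le p/(c-r)$ is paid out, where $p$ is the premium rate. For $c<r$ they showed that the value is infinite.

This paper is about the remaining case $c=r$ and about the passage to it. It is the only case in which the rule used to value the company also prices correctly the stock that the company holds. In this sense it corresponds to the frictionless setting of Miller and Modigliani (1961). When $c>r$, dividends are paid because retained capital earns too little. We ask whether the company still pays when this reason is removed.

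In the diffusion model the answer is no. Højgaard and Taksar (2001) proved that at $c=r$ the value is finite but no strategy attains it. The work on the Cramér–Lundberg model with riskless interest by Albrecher and Thonhauser (2008) and Zhu (2011) takes the discount rate above the interest rate. We know of no treatment of the critical case with both claims and risky investment.

Claims give a second reason to pay. Let $\beta$ be their intensity and $\mu$ their mean, and let $K=(p-\beta\mu)/r$ be the value of the underwriting profit of a company that is never ruined. Consider a strategy with bounded surplus $X$, invested fraction $\gamma$ and ruin time $\tau$. By Itô's formula, its value at $c=r$ is
$$
x+K+E_x\big(e^{-r\tau}(|X_\tau|-K)\big)-rE_x\int_0^\tau e^{-rt}(1-\gamma_t)X_t\,dt .
$$
At ruin the shareholders lose $K$, but they do not pay the deficit $|X_\tau|$. This trade-off is familiar in banking; see Marcus (1984). So it matters how a rich company fails. It may be hit by one huge claim and leave a large deficit, or it may be worn down by the market and leave a small one.

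For ruin probabilities, the competition between these two mechanisms is well understood through the theory of Kesten (1973) and Goldie (1991); see Frolova, Kabanov and Pergamenshchikov (2002), Paulsen (2008) and Promyslov (2026). With full investment the critical moment there has order $\rho-1$, where $\rho=2r/\sigma^2$. We show that in the dividend problem it has order $\rho+1$.

Our results, all for claims $U$ with finite mean and bounded density, are the following.

First, if $E(U^{1+\rho})=\infty$, then for all $p$ and $\beta$ the levels $b_c$ stay bounded as $c\downarrow r$, and an optimal strategy exists at $c=r$. If this moment and the variance are finite, both conclusions fail under the diffusion scaling. So for $\rho\ge1$, or for finite variance, the moment condition is necessary and sufficient (Theorem 6.2). In particular, when $\rho>1$, there are claims of finite variance for which the diffusion model gives the wrong qualitative answer at every portfolio size.

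Second, $(c-r)b_c^{1+\rho}$ always has a finite limit as $c\downarrow r$, which can be read from the critical value function (Theorem 5.1). This replaces the bound $p/(c-r)$ by the sharp order $(c-r)^{-\sigma^2/(\sigma^2+2r)}$.

Third, we treat regularly varying claims of index $-\alpha$, for large premium rates and a safety loading bounded away from zero. The threshold for existence is then the positive root of $\alpha(\alpha-1)=\rho(\alpha+1)$. Below it, $b_r$ is asymptotic to an explicit multiple of $K$ (Theorem 7.2). It follows that existence is not monotone in the premium rate (Example 8.2).

We leave open two boundary cases: $\kappa=0$ in Theorem 5.1, where we only have the general criterion of Proposition 3.2, and $\alpha$ equal to the threshold in Theorem 7.2.

Section 2 states the problem and the results of Azcue and Muler that we use. Section 3 gives the regularity of the value function and a criterion for existence. Section 4 contains the integral inequality on which the main results rest. Sections 5, 6 and 7 prove the three theorems, and Section 8 gives examples. Two technical lemmas are in the Appendix.

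## 2. The stochastic control problem

Claims arrive according to a Poisson process $N$ with intensity $\beta>0$. Their sizes $U_i$ are independent copies of a positive random variable $U$ with distribution $F$. Throughout, $F$ has finite mean $\mu$ and a bounded density. The bond pays no interest. The stock has return $r\,dt+\sigma\,dW_t$, where $r,\sigma>0$ and $W$ is an independent Brownian motion. The premium rate is $p>0$. We write
$$
\bar F=1-F,\qquad H(x)=\int_x^\infty\bar F(v)\,dv,\qquad K=\frac{p-\beta\mu}{r},\qquad \rho=\frac{2r}{\sigma^2}.
$$

A strategy consists of a predictable fraction $\gamma_t\in[0,1]$ and a predictable, nondecreasing, left-continuous dividend process $L$ with $L_0=0$. The surplus is
$$
X_t=x+pt+\int_0^t\gamma_sX_s\,(r\,ds+\sigma\,dW_s)-\sum_{i=1}^{N_t}U_i-L_t .
$$
The strategy is admissible if dividends never make the surplus negative. With $\tau=\inf\{t:X_t<0\}$ and $c\ge r$, let
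$$
V_c(x)=\sup E_x\int_{[0,\tau)}e^{-ct}\,dL_t,\qquad x\ge0,
$$
where the supremum is over admissible strategies, and let $V_c=0$ on $(-\infty,0)$. An admissible strategy attaining the supremum is *optimal*. The *dividend level* is
$$
b_c=\inf\{b\ge0:\ V_c(x)-x\text{ is constant on }[b,\infty)\}\in[0,\infty].
$$
We omit the index $c$ from functions and measures when $c=r$.

The Hamilton–Jacobi–Bellman equation is
$$
\max\{1-u',\mathcal L^*u\}=0\quad\text{in }(0,\infty),\tag{2.1}
$$
where $\mathcal L^*u=\sup_{\gamma\in[0,1]}\mathcal L_\gamma u$ and
$$
\mathcal L_\gamma u(x)=\tfrac12\sigma^2\gamma^2x^2u''(x)+(p+r\gamma x)u'(x)-(c+\beta)u(x)+\beta\int_0^xu(x-v)\,dF(v).
$$
The next proposition collects what we take from Azcue and Muler (2010) and extends it to $c=r$.

**Proposition 2.1.** *Let $c\ge r$.*

(a) *$V_c$ is locally Lipschitz on $[0,\infty)$, and $V_c(x)-x$ is nondecreasing with values in $[p/(c+\beta),p/c]$.*

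(b) *$V_c$ is a viscosity solution of (2.1) and is locally semiconcave in $(0,\infty)$.*

(c) *Every nonnegative, absolutely continuous viscosity supersolution of (2.1) dominates $V_c$.*

(d) *If $c>r$, then $b_c\le p/(c-r)$. As $c\downarrow r$, $V_c$ increases to $V$ locally uniformly.*

*Proof.* For $c>r$, see Propositions 2.2, 2.3, 3.5, 3.6 and 5.3, inequality (5.7) and the proof of Lemma A.6(d) in Azcue and Muler (2010). Their local Lipschitz bound is uniform as $c\downarrow r$.

By monotone convergence and an exchange of suprema, $V_c\uparrow V$. This gives (a) for $c=r$, and the convergence is locally uniform. So $V$ is a viscosity solution by stability. A nonnegative supersolution for the rate $r$ is also one for every $c>r$. This gives (c), and it gives the semiconcavity of $V$ because their Proposition 3.5 applies to all nondecreasing, absolutely continuous supersolutions. $\square$

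## 3. Regularity and existence of optimal strategies

As in Azcue and Muler (2010), put
$$
M_c(x)=(c+\beta)V_c(x)-\beta\int_0^xV_c(x-v)\,dF(v),\qquad \Lambda_c(x)=p+rx-M_c(x).
$$
Both functions are locally Lipschitz on $[0,\infty)$, because the density of $F$ is bounded. For $c>r$, the next proposition is essentially contained in their Sections 6 and 8. We give a direct proof that covers $c=r$.

**Proposition 3.1.** *Let $c\ge r$.*

(a) *$V_c'$ exists and is locally Lipschitz in $(0,\infty)$, and $\mathcal L^*V_c\le0$ a.e.*

(b) *The function*
$$
\gamma_c^*(x)=\min\Big\{1,\frac{2(M_c(x)-pV_c'(x))}{rxV_c'(x)}\Big\}
$$
*is positive, and it equals $1$ near zero. On $\mathcal C_c=\{x>0:V_c'(x)>1\}$ the function $V_c$ is $C^2$, and $\mathcal L^*V_c=\mathcal L_{\gamma_c^*}V_c=0$.*

(c) *If $V_c'(x)=1$, then $\Lambda_c(x)\le0$ and $\gamma^*_c(x)=1$. The function $\Lambda_c$ vanishes at the right endpoint of every bounded component of $\mathcal C_c$, and at $0$ if $V_c'=1$ near $0$. In particular, $\Lambda_c(b_c)=0$ if $b_c<\infty$.*

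*Proof.* We drop the index $c$. By semiconcavity, $V$ is twice differentiable a.e., the singular part of $dV'$ is nonpositive, and $V'(x-)\ge V'(x+)\ge1$. The supersolution property gives $\mathcal L^*V\le0$ a.e., and taking $\gamma=0$ gives $pV'\le M$.

Suppose that $V'(x-)>d>V'(x+)$. Then $(d,q)$ is a second superdifferential at $x$ for every $q$. Letting $q\to-\infty$ in the subsolution inequality, we get $pd\ge M(x)\ge pV'(x-)$, which is impossible. So $V$ is $C^1$ in $(0,\infty)$.

Let $Q=M/V'-p\ge0$. Fix $R>0$, a Lipschitz constant $C$ of $M$ on $[0,R]$, and $\delta>0$ with $pr/(\sigma^2\delta)\ge C+r$. Put $a(x)=x\wedge\delta$. The inequality $\mathcal L_{a/x}V\le0$ reads
$$
\tfrac12\sigma^2a^2V''/V'\le Q-ra .
$$
On the open subset of $(0,R)$ where $Q<ra/2$ we thus have $V''/V'\le-r/(\sigma^2\delta)$ a.e., and hence
$$
dQ=\frac{M'}{V'}\,dx-\frac{M}{V'}\,\frac{dV'}{V'}\ge r\,dx .
$$
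So $Q-ra/2$ increases on each component of that set. But its lower limit at the left endpoint of a component is nonnegative, even if that endpoint is $0$. The set is therefore empty, and $x\gamma^*(x)=\min\{x,2Q/r\}\ge x\wedge\delta$ on $(0,R)$.

Since $Q>0$, the expression $\max_{0\le a\le x}\{\frac12\sigma^2a^2q+(ra-Q)V'\}$ has the sign of $q-q^*(x)$, where
$$
q^*(x)=\min_{0<a\le x}\frac{2V'(x)(Q(x)-ra)}{\sigma^2a^2}.
$$
The minimum is attained at $a=x\gamma^*(x)$, so $q^*$ is continuous in $(0,\infty)$. On $\mathcal C$ the function $V$ solves $V''=q^*$ in the viscosity sense, hence classically. Outside $\mathcal C$ we have $V'=1$. This proves (a) and (b).

Let $V'(x)=1$. If $\Lambda(x)>0$, then $\mathcal L_1V\le0$ gives $V''<0$ a.e. near $x$, contradicting $V'\ge1$. So $\Lambda(x)\le0$, that is, $Q(x)\ge rx$. It follows that $\gamma^*(x)=1$ and $q^*(x)=-2\Lambda(x)/(\sigma^2x^2)$. At the right endpoint of a component of $\mathcal C$ we also have $q^*\le0$, so $\Lambda=0$ there.

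Finally, suppose that $V'=1$ near $0$ and $\Lambda(0)<0$. Choose $\delta$ such that $V'=1$ and $\Lambda<0$ on $(0,2\delta]$. For small $t>0$, the function $V(x)-t((\delta-x)^+)^3$ is a nonnegative supersolution. This contradicts Proposition 2.1(c). $\square$

We can now say exactly when the supremum is attained.

**Proposition 3.2.** *Let $c\ge r$ and $x\ge0$. If $V_c'(R)=1$ for some positive $R\ge x$, there is an optimal strategy for the initial surplus $x$. If $x>0$ and there is no such $R$, there is none.*

*Proof.* The first assertion is Lemma A.1. For the second, choose $x_1\in(0,x)$ with $[x_1,\infty)\subset\mathcal C_c$, and suppose that $(\gamma,L)$ is optimal. We stop $L$ at ruin. Let $T=\inf\{t:X_{t+}\le x_1\}$ and
$$
D_t=\int_0^te^{-cs}(V_c'(X_s)-1)\,dL^{\rm cont}_s+\sum_{s\le t}e^{-cs}\int_{X_{s+}}^{X_s}(V_c'(y)-1)\,dy ,
$$
where $L^{\rm cont}$ is the continuous part of $L$. Itô's formula, localization and Fatou's lemma give, for $S=T\wedge t$,
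$$
E_x\Big(\int_{[0,S]}e^{-cs}dL_s+e^{-cS}V_c(X_{S+})\Big)+E_x(D_S)\le V_c(x).
$$
The dividends paid after $S$ have conditional value at most $e^{-cS}V_c(X_{S+})$. So the first expectation is at least $V_c(x)$, and $D_S=0$.

Thus nothing is paid before $T$, and $X_T\le x_1$ on $\{T<\infty\}$. The value of the strategy is then at most $V_c(x_1)<V_c(x)$, a contradiction. $\square$

**Remark 3.3.** Azcue and Muler (2010) work with limits of strategies. Propositions 2.1(d) and 3.2 show that for $c>r$ the supremum is in fact attained. Nonexistence is therefore a feature of the critical case.

## 4. An integral inequality for the value function

In this section and the next, $\varepsilon=c-r\ge0$, and constants $C$ do not depend on $c$ or $x$. Define
$$
g_c(x)=x+K-V_c(x),\qquad w_c=V_c'-1=-g_c'\ge0,\qquad \nu_c(dz)=V_c(0)\delta_0(dz)+w_c(z)\,dz .
$$
Then $\nu_c[0,x]=K-g_c(x)\le p/r$, and $g_c\downarrow g$ as $c\downarrow r$. Write $\bar F*\nu_c(x)=\int_{[0,x]}\bar F(x-z)\nu_c(dz)$. By Fubini's theorem, $M_c=cV_c+\beta(\mu-H)+\beta\bar F*\nu_c$, so
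$$
\Lambda_c=rg_c-\varepsilon V_c+\beta H-\beta\bar F*\nu_c.\tag{4.1}
$$
Proposition 3.1 gives
$$
\mathcal L_1V_c=\tfrac12\sigma^2x^2w_c'+(p+rx)w_c+\Lambda_c\le0\quad\text{a.e.}\tag{4.2}
$$
We first show that a rich company is fully invested.

**Lemma 4.1.** *We have $w_c'\le C/x^2$ a.e. There is $x_0$, independent of $c$, such that $\gamma_c^*=1$ on $[x_0,\infty)$. Hence equality holds in (4.2) on $\mathcal C_c\cap[x_0,\infty)$.*

*Proof.* For $x\le b_c$ we have $\varepsilon V_c(x)\le2p$, so (4.1) gives $\Lambda_c(x)\ge-C$. For $x>b_c$ we have $w_c=0$. The first assertion now follows from (4.2). Consequently
$$
w_c(x)\le\frac2x\int_{x/2}^xw_c(y)\,dy+\frac Cx\le\frac Cx .
$$
The condition $\gamma_c^*=1$ is equivalent to $\Lambda_c+pw_c\le rx(1-w_c)/2$. Since $\Lambda_c\le rK+\beta\mu=p$, it holds for large $x$, uniformly in $c$. $\square$

We now test (4.2) against increasing functions. For $\Phi\in C^2[0,x]$ and $0\le z\le x$, let
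$$
\mathcal B_x\Phi(z)=\tfrac12\sigma^2(z^2\Phi'(z))'-(p+rz)\Phi'(z)-r\Phi(z)+\beta\int_0^{x-z}\Phi'(z+v)\bar F(v)\,dv .
$$

**Proposition 4.2.** *If $\Phi\in C^2[0,x]$ is nondecreasing and $\Phi(0)=\Phi'(0)=0$, then*
$$
\tfrac12\sigma^2x^2\Phi'(x)w_c(x)+r\Phi(x)g_c(x)+\beta\int_0^x\Phi'H\,dz\le(K-g_c(x))\sup_{[0,x]}\mathcal B_x\Phi+\varepsilon\Phi(x)V_c(x).\tag{4.3}
$$

*Proof.* Multiply (4.2) by $\Phi'$, substitute (4.1) and integrate over $(0,x)$. Since $w_c$ is bounded near $0$,
$$
\int_0^xz^2\Phi'w_c'\,dz=x^2\Phi'(x)w_c(x)-\int_0^x(z^2\Phi')'w_c\,dz,\qquad \int_0^x\Phi'g_c\,dz=\Phi(x)g_c(x)+\int_0^x\Phi w_c\,dz .
$$
Also
$$
\int_0^x\Phi'\,(\bar F*\nu_c)\,dz=\int_{[0,x]}\nu_c(dz)\int_0^{x-z}\Phi'(z+v)\bar F(v)\,dv .
$$
The differential part of $\mathcal B_x\Phi$ vanishes at $z=0$. So the left side of (4.3) is at most $\int_{[0,x]}\mathcal B_x\Phi\,d\nu_c+\varepsilon\int_0^x\Phi'V_c\,dz$, and the result follows. $\square$

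The term containing $H$ in (4.3) involves one more moment of $U$ than the right side does. This allows an induction on moments, similar to the one used for random recursions of the Kesten–Goldie type.

**Proposition 4.3.** *Assume that $g\ge0$ on $[0,\infty)$. Then $E(U^{1+\rho})<\infty$ and, for all $c\ge r$,*
$$
w_c(x)\le C(x^{-1-\rho}+\varepsilon),\qquad x\ge1.\tag{4.4}
$$

*Proof.* Let $0<q\le\rho$, and assume that $E(U^q)<\infty$. Choose $q'$ with $(q-1)^+<q'<q$. Take a nondecreasing $C^2$ function $\Phi$ that vanishes near $0$ and equals $z^q+z^{q'}$ for $z\ge1$.

The differential part of $\mathcal B_x$ maps $z^s$ to
$$
\tfrac12\sigma^2(s+1)(s-\rho)z^s-psz^{s-1}.
$$
We have $\Phi'(z+v)\le C(1+z^{(q-1)^+}+v^{(q-1)^+})$, so the integral part of $\mathcal B_x\Phi$ is at most $C(1+z^{(q-1)^+})$. Hence, for some $\delta>0$,
$$
\mathcal B_x\Phi(z)\le C(1+z^{(q-1)^+})-\delta z^{q'},
$$
which is bounded above uniformly in $x$ and $z$. Since $g_c\ge g\ge0$, inequality (4.3) yields
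$$
\tfrac12\sigma^2x^2\Phi'(x)w_c(x)+\beta\int_0^x\Phi'H\,dz\le C+\varepsilon\Phi(x)V_c(x).\tag{4.5}
$$
Taking $\varepsilon=0$ and $x\to\infty$, we get $\int_1^\infty z^{q-1}H\,dz<\infty$. This means that $E(U^{q+1})<\infty$.

Start with $q=1\wedge\rho$, and repeatedly replace $q$ by $(q+1)\wedge\rho$. After finitely many steps $q=\rho$, so $E(U^{1+\rho})<\infty$. For this value of $q$, (4.5) gives (4.4). $\square$

## 5. The dividend level near the critical discount rate

The behavior of the company depends on whether its value ever exceeds $x+K$.

**Theorem 5.1.** (a) *Suppose that $V(x)>x+K$ for some $x$. Then $\sup_{c\ge r}b_c<\infty$, and at $c=r$ an optimal strategy exists for every initial surplus.*

(b) *Otherwise, there is $\kappa\in[0,\infty)$ such that, as $x\to\infty$,*
$$
V(x)=x+K-(\kappa+o(1))x^{-\rho},\qquad V'(x)=1+(\rho\kappa+o(1))x^{-1-\rho}.
$$
*Moreover,*
$$
\lim_{c\downarrow r}\,(c-r)\,b_c^{1+\rho}=r(1+\rho)^2\kappa.\tag{5.1}
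$$

(c) *If $\kappa>0$ in* (b), *there is $x_1$ such that at $c=r$ no optimal strategy exists for any $x\ge x_1$. As $c\downarrow r$, there are levels $a_c\sim b_c$ with $V_c'>1$ and $\gamma_c^*=1$ on $[x_1,a_c)$.*

*Proof.* (a) Let $g(x_1)<0$. There is $\delta>0$ such that $g_c(x_1)\le-\delta$ for $r<c<r+\delta$. For these $c$, if $b_c>x_1$, then (4.1) gives
$$
0=\Lambda_c(b_c)\le-r\delta+\beta H(b_c).
$$
Since $H(\infty)=0$, these levels are bounded. The bound passes to $b_r$ because $V_c\to V$, and $b_c\le p/\delta$ for $c\ge r+\delta$. Existence follows from Proposition 3.2.

(b) and (c). Now $g\ge0$, so Proposition 4.3 applies. Put
$$
e_c=\varepsilon(V_c-x)-\beta H+\beta\bar F*\nu_c-pw_c,
$$
so that $\Lambda_c+pw_c=rg_c-\varepsilon x-e_c$. We have
$$
\bar F*\nu_c(x)\le\frac pr\,\bar F(x/2)+\mu\sup_{[x/2,x]}w_c .
$$
Take $x_0\ge2$ in Lemma 4.1. By (4.4) and Markov's inequality,
$$
|e_c(x)|\le\beta H(x)+C(x^{-1-\rho}+\varepsilon),\qquad x\ge x_0.\tag{5.2}
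$$

Let $J_c(x)=x^\rho(g_c(x)+xw_c(x))\ge0$. By (4.2),
$$
J_c'=\frac\rho r\,x^{\rho-1}\big(\tfrac12\sigma^2x^2w_c'+rxw_c+rg_c\big)\le\frac\rho r\,x^{\rho-1}(\varepsilon x+e_c).
$$
Therefore, for $x_0\le y\le x$,
$$
J_c(x)\le J_c(y)+\frac{\rho\varepsilon\,(x^{1+\rho}-y^{1+\rho})}{r(1+\rho)}+R_c(y,x),\qquad |R_c(y,x)|\le\omega(y)+C\varepsilon x^\rho,\tag{5.3}
$$
where $\omega(y)=C\int_y^\infty(z^{\rho-1}H(z)+z^{-2})\,dz\to0$ as $y\to\infty$. By Lemma 4.1, the first inequality in (5.3) is an equality if $(y,x)\subset\mathcal C_c$.

Take $c=r$. Then $\limsup_{x\to\infty}J(x)\le J(y)+\omega(y)$ for every $y\ge x_0$. So $J$ has a finite limit, which we call $(1+\rho)\kappa$. Since $(g/x)'=-x^{-\rho-2}J$ and $g$ is bounded,
$$
g(x)=x\int_x^\infty z^{-\rho-2}J(z)\,dz .
$$
Thus $x^\rho g\to\kappa$, and $x^{1+\rho}w=J-x^\rho g\to\rho\kappa$. These are the two expansions.

By Lemma 4.1, the functions $V_c+C\log x$ are concave. They converge to a $C^1$ function, so $w_c\to w$ and $J_c\to J$ locally uniformly in $(0,\infty)$.

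Consider a sequence $c\downarrow r$ and points $a\to\infty$, depending on $c$, with $w_c(a)=\Lambda_c(a)=0$. Put $m=\varepsilon a^{1+\rho}$. Then $rg_c(a)=\varepsilon a+e_c(a)$. By (5.2) and $a^\rho H(a)\to0$,
$$
rJ_c(a)=m(1+o(1))+o(1).
$$
Insert this in (5.3) with $x=a$. Let $c\downarrow r$ and then $y\to\infty$. We obtain
$$
\limsup m\le r(1+\rho)^2\kappa.\tag{5.4}
$$
This applies to $a=b_c$ along any sequence on which $b_c\to\infty$, and $\varepsilon b_c^{1+\rho}\to0$ along any sequence on which $b_c$ is bounded. So we have the upper bound in (5.1), which settles the case $\kappa=0$.

If $\kappa>0$, choose $x_1\ge x_0$ with $w>0$ on $[x_1,\infty)$. Proposition 3.2 gives the nonexistence. For $c>r$, let $a_c$ be the first zero of $w_c$ in $[x_1,\infty)$. Then $a_c\to\infty$, and for $c$ near $r$ we have $a_c\le b_c$ and $\Lambda_c(a_c)=0$. Equality holds in (5.3) for $x_1\le y\le x=a_c$. The argument leading to (5.4) therefore gives $\varepsilon a_c^{1+\rho}\to r(1+\rho)^2\kappa$. This proves (5.1) and (c). $\square$

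**Definition 5.2.** The model is *distributing* in case (a) of Theorem 5.1. It is *hoarding* in case (b) with $\kappa>0$.

Since $g$ is nonincreasing, the model is hoarding if and only if $\liminf_{x\to\infty}x^\rho g(x)>0$. It is distributing whenever $K<\mu$, because then $V(0)\ge p/(r+\beta)>K$.

## 6. The moment criterion

To prove that a model is hoarding, we construct a supersolution lying below $x+K$. The next proposition does so when the moderate claims have enough variance and the large claims contribute little to the moment of order $1+\rho$. Supersolutions built from a diffusion limit were used by Cohen and Young (2020) in the model without investment.

**Proposition 6.1.** *For every $s>0$ there is $\delta>0$, depending only on $s$, $r$ and $\sigma$, such that the model is hoarding whenever $K>0$ and*
$$
\beta\int_0^KH(v)\,dv\ge sK^2,\qquad \beta\int_{K/2}^\infty v^\rho\bar F(v)\,dv\le\delta K^{1+\rho}.\tag{6.1}
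$$

*Proof.* Here constants depend only on $s$, $r$ and $\sigma$, and $\asymp$ denotes two-sided bounds with such constants. For $y\ge0$, let
$$
a(y)=s+\tfrac12\sigma^2y^2,\qquad \Theta(y)=\exp\int_0^y\frac{r(1+t)}{a(t)}\,dt,\qquad e(y)=\frac{2\beta}{K}H\big(K(y+\tfrac12)\big).
$$
We have $\Theta(y)\asymp(1+y)^\rho$, so (6.1) gives $\int_0^\infty\Theta|e'|\,dy\le C\delta$. Define $\Psi$ on $[0,\infty)$ by
$$
\Psi''(y)=\frac{\delta+\int_y^\infty\Theta|e'|\,dt}{a(y)\Theta(y)},\qquad \Psi(\infty)=\Psi'(\infty)=0 .
$$
Then $\Psi''$ is nonincreasing, and $(-1)^k\Psi^{(k)}(y)\asymp\delta(1+y)^{-\rho-k}$ for $k=0,1,2$. Furthermore,
$$
a\Psi''+r(1+y)\Psi'-r\Psi=e,\tag{6.2}
$$
because both sides have the same derivative and vanish at infinity.

Extend $\Psi$ to a $C^1$ function on $\mathbb R$, with $\Psi''=\Psi''(0)$ on $(-1,0)$ and $\Psi''=0$ on $(-\infty,-1)$. Choose $\delta$ so small that $|\Psi'|\le1$ on $\mathbb R$, $\Psi(-\frac12)\le\frac12$, and $\sigma^2y\Psi''(y)\le r$ for $y\ge0$. Put
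$$
u(x)=x+K-K\Psi(x/K).
$$
This function is concave on $\mathbb R$, with $1\le u'\le2$ and $u(-K/2)\ge0$. Hence $-u(z)\le2(-z-K/2)^+$ for all $z$.

Let $c=r$, $x>0$ and $y=x/K$. By Taylor's formula,
$$
\mathcal L_1u(x)=\tfrac12\sigma^2x^2u''+r(K+x)u'-ru+\beta\int_0^\infty u''(x-v)H(v)\,dv-\beta E\big(u(x-U);U>x\big).\tag{6.3}
$$
For $v<K$ we have $u''(x-v)\le-\Psi''(y)/K$. So the fourth term is at most $-sK\Psi''(y)$, by (6.1). The last term is at most $2\beta H(x+K/2)=Ke(y)$. It follows from (6.2) that $\mathcal L_1u\le0$. Finally,
$$
\partial_\gamma\mathcal L_\gamma u=x(ru'+\sigma^2\gamma xu'')\ge x(r-\sigma^2y\Psi''(y))\ge0,
$$
so $\mathcal L^*u=\mathcal L_1u\le0$. By Proposition 2.1(c), $g(x)\ge K\Psi(x/K)$, and the model is hoarding. $\square$

We can now prove the main result.

**Theorem 6.2.** *Fix $r$, $\sigma$ and $F$.*

(a) *If $E(U^{1+\rho})=\infty$, the model is distributing for all $p,\beta>0$.*

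(b) *If $E(U^{1+\rho})$ and $E(U^2)$ are finite and $\eta>0$, the model with $p=\beta\mu+\eta\sqrt\beta$ is hoarding for all large $\beta$.*

*Consequently, if $2r\ge\sigma^2$ or $E(U^2)<\infty$, the following are equivalent:*

1. *$E(U^{1+2r/\sigma^2})=\infty$.*
2. *At $c=r$, an optimal strategy exists for all $p,\beta>0$ and all $x\ge0$.*
3. *For all $p,\beta>0$, $\sup_{c>r}b_c<\infty$.*

*Proof.* Part (a) follows from Proposition 4.3.

In (b) we have $K=\eta\sqrt\beta/r$. As $\beta\to\infty$,
$$
\beta K^{-2}\int_0^KH\,dv\to\frac{r^2E(U^2)}{2\eta^2}>0 .
$$
So the first condition in (6.1) holds for large $\beta$ with a fixed $s$. With $m=\max\{2,1+\rho\}$,
$$
\beta K^{-1-\rho}\int_{K/2}^\infty v^\rho\bar F\,dv\le2\beta K^{-m}\int_{K/2}^\infty v^{m-1}\bar F\,dv\to0 .
$$
Thus Proposition 6.1 applies.

The equivalence follows from (a), (b) and Theorem 5.1, since for $\rho\ge1$ a finite moment of order $1+\rho$ implies finite variance. $\square$

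**Remark 6.3.** For every $\rho$, no weaker condition on the order of magnitude of the tail gives the conclusion of (a). Suppose that $E(U^{1+\rho})<\infty$. Replace $F$ by $tF+(1-t)F_0$, where $F_0$ is uniform on $[0,1]$. Take $\beta=1$, and choose $p$ so that $K=2$. For small $t>0$, (6.1) holds with $s=1/48$, so this model is hoarding.

## 7. Large portfolios with regularly varying claims

In this section $c=r$, and $\bar F$ is regularly varying with index $-\alpha$, where $\alpha>1$. We fix $r$, $\sigma$, $F$ and $\eta>0$. Limits are taken as $p\to\infty$, uniformly over all $\beta$ such that
$$
p\ge(1+\eta)\beta\mu.\tag{7.1}
$$
This includes a growing portfolio with a fixed safety loading. Put $\lambda=\beta K\bar F(K)$. Then
$$
K\to\infty,\qquad \beta\mu/K\le r/\eta,\qquad \lambda/K\to0.\tag{7.2}
$$
The limit is described by the functions
$$
h(y)=\frac{y^{1-\alpha}}{\alpha-1}-y^{-\alpha},\qquad \Phi_0(y)=y^\rho e^{-\rho/y},\qquad G(y)=\int_0^y\Phi_0h'\,dv=\int_0^yv^{\rho-\alpha-1}e^{-\rho/v}(\alpha-v)\,dv .
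$$
Note that
$$
\tfrac12\sigma^2y^2\Phi_0'=r(1+y)\Phi_0.\tag{7.3}
$$
Let
$$
\alpha^*=\tfrac12\big(1+\rho+\sqrt{\rho^2+6\rho+1}\big)\in(1+\rho,2+\rho)
$$
be the positive root of $\alpha(\alpha-1)=\rho(\alpha+1)$.

**Lemma 7.1.** *If $\alpha<\alpha^*$, then $G$ has a unique positive zero $\theta$, and $\theta>\alpha$ and $h(\theta)>0$. If $\alpha>\alpha^*$, then $0<G(\infty)<\infty$.*

*Proof.* Both $G$ and $h$ increase strictly on $(0,\alpha)$ and decrease strictly afterwards, and $h(\infty)=0$. If $\alpha\le1+\rho$, then $G(\infty)=-\infty$. Otherwise, using $\int_0^\infty v^{-k-1}e^{-\rho/v}dv=\rho^{-k}\Gamma(k)$, we get
$$
G(\infty)=\rho^{\rho-\alpha}\,\Gamma(\alpha-\rho-1)\,\big(\alpha(\alpha-1)-\rho(\alpha+1)\big).\qquad\square
$$

**Theorem 7.2.** *Under the assumptions of this section, the following hold.*

(a) *If $\alpha<\alpha^*$, the model is distributing for all large $p$, and*
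$$
b_r\sim\theta K,\qquad V(b_r)-b_r-K\sim\frac{h(\theta)}{r}\,\beta K\bar F(K).
$$

(b) *If $\alpha>\alpha^*$, the model is hoarding for all large $p$.*

*Proof.* We bound $g$ from below by means of a supersolution, and from above by means of Proposition 4.2.

*Lower bound.* Fix $\alpha'\in(1,\alpha)$, with $\alpha'>1+\rho$ in case (b). For small $t>0$, let
$$
\hat h(y)=\max\{-1/t,\ h(y)+ty^{1-\alpha'}\},\qquad \hat G(y)=\int_0^y\Phi_0\hat h'\,dv .
$$
The function $\hat h$ is constant near zero, then increases, and then decreases to $0$. As $t\to0$, $\hat G\to G$ locally uniformly, and in case (b) also $\hat G(\infty)\to G(\infty)$.

So, for small $t$, in case (a) the function $\hat G$ changes sign once, at a point $\hat\theta$ beyond the maximum of $\hat h$, and $\hat\theta\to\theta$ as $t\to0$. In case (b), $\hat G\ge0$ and $\hat G(\infty)>0$, and we put $\hat\theta=\infty$. Define $\Psi\in C^2[0,\infty)$ by
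$$
\Psi''=\frac{2\hat G^+}{\sigma^2y^2\Phi_0},\qquad \Psi'(\infty)=0,\qquad \Psi(\infty)=-\hat h(\hat\theta)/r .
$$
It is convex and nonincreasing, it is affine near zero, and $y\Psi''$ is bounded. Differentiating, using (7.3) and comparing the limits at infinity, we find
$$
\tfrac12\sigma^2y^2\Psi''+r(1+y)\Psi'-r\Psi=\hat h(y\wedge\hat\theta)\ge\hat h(y).\tag{7.4}
$$

Let $u(x)=x+K-\lambda\Psi(x/K)$. By (7.2), $u(0)/K\to1$ and $u'(0)\to1$. For large $p$ we have $\sigma^2x|u''|\le r$, so $\mathcal L^*u=\mathcal L_1u$. Since $u'$ is nonincreasing,
$$
u(x)-\int_0^xu(x-v)\,dF(v)=u(0)\bar F(x)+\int_0^x\bar F(x-z)u'(z)\,dz\ge u(0)\bar F(x)+\mu u'(x)-u'(0)H(x).
$$
Together with (7.4), this gives
$$
\mathcal L_1u(x)\le-\lambda\hat h(x/K)+\beta\big(u'(0)H(x)-u(0)\bar F(x)\big).
$$
By Lemma A.2(b), the right side is nonpositive for all $x$ once $p$ is large. Proposition 2.1(c) then yields
$$
g(x)\ge\lambda\Psi(x/K),\qquad x\ge0.\tag{7.5}
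$$

In case (b), $y^\rho\Psi(y)$ has a positive limit, so the model is hoarding. From now on we consider case (a). We have $\Psi(y)=\Psi(\infty)+\int_y^\infty(v-y)\Psi''(v)\,dv$. Letting $p\to\infty$ and then $t\to0$ in (7.5), we obtain
$$
\liminf\frac{g(\infty)}{\lambda}\ge-\frac{h(\theta)}r,\qquad \liminf\frac{g(Ky)}{\lambda}>-\frac{h(\theta)}r\quad\text{for }0<y<\theta.\tag{7.6}
$$

*Upper bound.* Let $\mathcal D\Phi=(\frac12\sigma^2y^2\Phi'-r(1+y)\Phi)'$, so that $\mathcal D\Phi_0=0$. For a nondecreasing $\Phi$, put $\Phi_K=\Phi(\cdot/K)$. Since $p/K=r+\beta\int_0^\infty\bar F(Kv)\,dv$,
$$
\mathcal B_x\Phi_K(Ky)\le\mathcal D\Phi(y)+\beta\int_0^{x/K-y}\big(\Phi'(y+v)-\Phi'(y)\big)\bar F(Kv)\,dv.\tag{7.7}
$$
We take $x=\theta K$, and we perturb $\Phi_0$ so that the first term absorbs the small claims.

Let $m=\alpha+2$. Choose a smooth function $\chi$ on $(0,\theta]$ that equals $r(1+y)y^m-\frac12\sigma^2my^{m+1}$ near zero and satisfies $\chi'\ge2ky^{m-1}$ for some $k>0$. Let $\Phi_1$ be the solution of
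$$
\tfrac12\sigma^2y^2\Phi_1'-r(1+y)\Phi_1=-\chi
$$
that equals $y^m$ near zero. For small $\delta>0$, the function $\Phi=\Phi_0+\delta\Phi_1$ satisfies, on $[0,\theta]$,
$$
0\le\Phi'\le Cy^{m-1},\qquad|\Phi''|\le Cy^{m-2},\qquad\mathcal D\Phi\le-2k\delta y^{m-1}.
$$
For $\zeta\in(0,1)$, the range $v\le\zeta y$ contributes at most $C\zeta y^{m-1}\beta\mu/K$ to (7.7). By (7.2), we can fix $\zeta$ so that this is at most $k\delta y^{m-1}$. Then
$$
\mathcal B_x\Phi_K(Ky)\le-k\delta y^{m-1}+\frac\lambda K I_K(y),\qquad I_K(y)=\int_{\zeta y<v<\theta-y}\Phi'(y+v)\frac{\bar F(Kv)}{\bar F(K)}\,dv .
$$
In this integral $\Phi'(y+v)\le C(1+1/\zeta)^{m-1}v^{\alpha+1}$, so the integrand is uniformly bounded by Lemma A.2(c). Since $\lambda/K\to0$, the points where the right side is nonnegative tend to $0$. Along such points, dominated convergence gives $I_K(y)\to\int_0^\theta\Phi'(v)v^{-\alpha}dv$. Hence
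$$
\sup_{[0,x]}\mathcal B_x\Phi_K\le\frac\lambda K\Big(\int_0^\theta\Phi'(v)v^{-\alpha}dv+o(1)\Big).
$$

By (7.5), $K-g(x)\le K(1+o(1))$. By Karamata's theorem and Fatou's lemma,
$$
\liminf\frac\beta\lambda\int_0^x\Phi_K'H\,dz\ge\int_0^\theta\Phi'(v)\frac{v^{1-\alpha}}{\alpha-1}\,dv .
$$
So (4.3) gives $\limsup r\Phi(\theta)g(\theta K)/\lambda\le-\int_0^\theta\Phi'h\,dv$. Let $\delta\to0$. Since $\int_0^\theta\Phi_0'h\,dv=\Phi_0(\theta)h(\theta)-G(\theta)$ and $G(\theta)=0$,
$$
\limsup g(\theta K)/\lambda\le-h(\theta)/r<0.\tag{7.8}
$$

*The dividend level.* By (7.8), the model is distributing for large $p$. By (7.6) and (7.8), $g(b_r)=g(\infty)\sim-\lambda h(\theta)/r$. The second part of (7.6) now shows that $\liminf b_r/K\ge\theta$.

Finally, $\nu[0,b_r]\ge K$, so (4.1) gives
$$
0=\Lambda(b_r)\le rg(b_r)+\beta H(b_r)-\beta K\bar F(b_r).
$$
Divide by $\lambda$ and use Lemma A.2(a). We get $h(b_r/K)\ge h(\theta)-o(1)$. Since $h$ decreases strictly on $[\theta,\infty)$, it follows that $\limsup b_r/K\le\theta$. $\square$

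## 8. Examples and final remarks

The first example shows that the thresholds fall in a natural range.

**Example 8.1.** Let $r=0.06$ and $\sigma=0.2$, so that $\rho=3$. An optimal strategy exists at $c=r$ for all $p$, $\beta$ and $x$ exactly when the claims have an infinite fourth moment. The threshold for large portfolios is $\alpha^*=2+\sqrt7\approx4.65$. A hoarding company has a dividend level of order $(c-r)^{-1/4}$.

The second example shows that there is, in general, no single critical premium rate.

**Example 8.2.** Take the same market and $\bar F(x)=(1+x)^{-\alpha}$, with $4<\alpha<2+\sqrt7$. Fix a sufficiently large $\beta$.

- For $p<(\beta+r)\mu$ the model is distributing, because $K<\mu$.
- For $p=\beta\mu+\sqrt\beta$ it is hoarding, by Theorem 6.2(b).
- For $p\ge2\beta\mu$ it is distributing again, by Theorem 7.2(a).

So as the premium rises, the optimal strategy for large surpluses disappears and then reappears.

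When $\rho<1$, the variance assumption in Theorem 6.2 cannot be dropped.

**Example 8.3.** Let $\rho<1$ and $\bar F(x)=\min\{1,x^{-\alpha}\}$, with $1+\rho<\alpha<(3+\rho)/2$. Then $E(U^{1+\rho})<\infty$. Suppose that the model is not distributing for some $p$ and $\beta$, so that $g\ge0$ and $K\ge\mu>1$.

The function $\Phi_0'$ is bounded and Lipschitz. So (7.7), with $\Phi=\Phi_0$, gives $\mathcal B_x\Phi_K\le C\beta K^{-\alpha}$, where $C$ depends only on $\rho$. Letting $x\to\infty$ in (4.3), we get
$$
\frac{\rho e^{-\rho}}{\alpha-1-\rho}\le K^{\alpha-1}\int_1^\infty\Phi_0'(y)H(Ky)\,dy\le C .
$$
This is false for $\alpha$ close to $1+\rho$. For such $\alpha$ the model is distributing for all $p$ and $\beta$.

We end with the two numerical examples of Azcue and Muler (2010).

**Example 8.4.** Suppose that $H\le m\bar F$ for some constant $m<K$. Repeat the proof of Proposition 6.1 with $s=\beta K^{-2}\int_0^KH\,dv$ and $e=0$. The last term of (6.3) is then at most $\beta((1+C\delta)H-(1-C\delta)K\bar F)$, which is nonpositive for small $\delta$. So the model is hoarding.

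Their Example 9.1 has $m=1$, $K=10$ and $\rho=3/20$. Their Example 9.2 has $m=0.85$, $K=3.75$ and $\rho=2/5$. If $c$ is lowered to $r$, the dividend levels are asymptotic to positive multiples of $(c-r)^{-20/23}$ and $(c-r)^{-5/7}$, respectively.

## Appendix: Technical lemmas

### Lemma for Proposition 3.2

The construction below makes no assumption on the number of bands.

**Lemma A.1.** *Let $c\ge r$, $R>0$ and $V_c'(R)=1$. Then there is an optimal strategy for every $x\in[0,R]$.*

*Proof.* Let $u$ equal $V_c$ on $(-\infty,R]$ and have slope $1$ on $[R,\infty)$. Let $\gamma^*=\gamma_c^*$ on $(0,R]$ and $\gamma^*=1$ elsewhere. By Proposition 3.1, the function $A(y)=y^+\gamma^*(y)$ is Lipschitz on $\mathbb R$ and positive on $(0,\infty)$.

Let $\mathcal S$ be the closure of $(\mathcal C_c\cup\{\Lambda_c=0\})\cap[0,R]$. It contains $0$ by Proposition 3.1(c). Put $\ell(y)=\max(\mathcal S\cap[0,y])$ for $y\ge0$, and $\ell(y)=y$ for $y<0$. Then $\ell$ is nondecreasing and $\ell(y)\le y$. We claim that
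$$
u(y)=u(\ell(y))+y-\ell(y),\qquad|\mathcal L_{\gamma^*}u(y)|\le C(y-\ell(y))\quad\text{for a.e. }y>0,\tag{A.1}
$$
where the identity holds for every $y$.

The identity holds because $u'=1$ on $(\ell(y),y)$. For the inequality, note that $\mathcal L_{\gamma^*}u=0$ on $\mathcal C_c\cap(0,R)$. Almost everywhere else it equals the Lipschitz function $\tilde\Lambda$ defined like $\Lambda_c$, with $u$ in place of $V_c$. By Proposition 3.1(c) and continuity, $\tilde\Lambda$ vanishes on $\mathcal S\setminus\mathcal C_c$, except possibly at the countably many left endpoints of components of $\mathcal C_c\cap(0,R)$. If $y\notin\mathcal S$, then $\ell(y)$ is neither in $\mathcal C_c$ nor such an endpoint, so $\tilde\Lambda(\ell(y))=0$. This proves (A.1).

*Approximating strategies.* Let $X^n$ start at $x$ and hold the amount $A(X^n)$ in the stock. Immediately after each time $k2^{-n}$, $k\ge0$, it pays the dividend $X^n-\ell(X^n)$. We let it run after ruin as well. Call its dividend process $L^n$ and its ruin time $\tau^n$.

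Between jumps and before ruin, $X^n$ is a nondegenerate diffusion in $(0,\infty)$ that leaves $0$ at once. So Itô's formula for functions with an absolutely continuous derivative applies. With (A.1), it gives for every $T>0$
$$
u(x)\le E\Big(\int_{[0,\tau^n\wedge T)}e^{-ct}dL_t^n+e^{-cT}u(X_T^n)\mathbf 1_{\{T<\tau^n\}}+C\int_0^{\tau^n\wedge T}\big(X_t^n-\ell(X_t^n)\big)dt\Big).\tag{A.2}
$$

*The limit strategy.* Solutions of a scalar equation with Lipschitz coefficients do not cross, and $\ell$ is nondecreasing with $\ell(y)\le y$. Hence
$$
-\sum_{i\le N_t}U_i\le X_t^{n+1}\le X_t^n\le\bar X_t,
$$
where $\bar X$ is the solution without claims or dividends, and $E\sup_{t\le T}\bar X_t^2<\infty$. Let $Z=\lim X^n$. The times $\tau^n$ are nonincreasing, and each is a claim time or infinite. So they are eventually equal to some $\tau$.

Along a subsequence, $X^n+L^n$ converges a.s. and locally uniformly to
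$$
Y_t=x+pt+\int_0^tA(Z_s)(r\,ds+\sigma\,dW_s)-\sum_{i\le N_t}U_i .
$$
Thus $L^n$ converges at all times to the nondecreasing predictable process $\hat L=Y-Z$. Put $L_t=\hat L_{t-}$ for $t>0$, $L_0=0$, and $X=Y-L\ge Z$.

The set $\{L\ne\hat L\}$ is predictable and has countable sections. By the compensation formula, it a.s. contains no claim time. So $X=Z$ at almost every time and at all claim times. It follows that $(\gamma^*(X_{t-}),L_t)$ is an admissible strategy with surplus $X$ and ruin time $\tau$.

*Optimality.* If $t<\tau$ is dyadic, then $X^n_{t+}\in\mathcal S$ for large $n$, and the limit points of this sequence lie in $[X_{t+},X_t]$. As $\mathcal S$ is closed, $X_t\in\mathcal S$ at every continuity point $t<\tau$ of $X$. In particular $X\le R$ before $\tau$, and for a.e. $t<\tau$,
$$
0\le X^n_t-\ell(X_t^n)\le X_t^n-Z_t\to0 .
$$
The last two terms in (A.2) are dominated by a multiple of $1+\sup_{t\le T}\bar X_t$. The first is bounded in $L^2$, because
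$$
L^n_T\le x+pT+\int_0^TA(X^n_s)(r\,ds+\sigma\,dW_s).
$$
Integration by parts, with $L_\tau=\hat L_\tau$ on $\{\tau<\infty\}$, shows that this first term has a limit not exceeding $\int_{[0,\tau)}e^{-ct}dL_t$. Letting $n\to\infty$, we obtain
$$
V_c(x)=u(x)\le E\int_{[0,\tau)}e^{-ct}dL_t+e^{-cT}u(R).
$$
Let $T\to\infty$ to finish the proof. $\square$

### Lemma for Theorem 7.2

We use the uniform convergence theorem, Potter's bounds and Karamata's theorem; see Theorems 1.5.2, 1.5.6 and 1.5.11 in Bingham, Goldie and Teugels (1987).

**Lemma A.2.** *Let $\bar F$ be regularly varying with index $-\alpha$, and let $1<\alpha'<\alpha$. Suppose that $d_K\to1$ and $d_K'\to1$ as $K\to\infty$, and put*
$$
h_K(y)=\frac{d_KH(Ky)-d_K'K\bar F(Ky)}{K\bar F(K)}.
$$

(a) *For every $y_1>0$, $y^{\alpha'-1}(h_K(y)-h(y))\to0$ uniformly on $[y_1,\infty)$.*

(b) *For every $t>0$ and all large $K$, $h_K(y)\le\max\{-1/t,\ h(y)+ty^{1-\alpha'}\}$ for all $y>0$.*

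(c) *For every $\theta>0$ there is $C$ such that $\bar F(Kv)\le Cv^{-\alpha-1}\bar F(K)$ for $0<v\le\theta$ and all large $K$.*

*Proof.* By Karamata's theorem, $H(x)\sim x\bar F(x)/(\alpha-1)$. The functions $x^{\alpha'-1}H(x)$ and $x^{\alpha'-1}\bar F(x)$ are regularly varying with negative indices. So (a) follows from the uniform convergence theorem.

We also have $H(x)\le C(1+x)\bar F(x)$ for all $x\ge0$. If $y_1$ is small and $K$ is large, then for $y\le y_1$,
$$
h_K(y)\le\frac{\bar F(Ky)}{\bar F(K)}\Big(2C(K^{-1}+y)-\frac12\Big)\le-\frac{\bar F(Ky_1)}{4\bar F(K)}\longrightarrow-\frac{y_1^{-\alpha}}4 .
$$
Choose $y_1$ so that this limit is below $-1/t$, and use (a) on $[y_1,\infty)$. This proves (b).

Potter's bounds give (c) when $Kv$ exceeds a fixed constant $x_2$. If $Kv\le x_2$, the ratio $\bar F(Kv)/\bar F(K)$ is at most $1/\bar F(K)\le K^{\alpha+1}\le(x_2/v)^{\alpha+1}$ for large $K$. $\square$
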